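# A cyclic proximal method of optimal deterministic complexity for Lipschitz sums of convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to absolute constants, how many proximal steps a deterministic black-box method needs in order to minimize a sum of $m\ge2$ convex functions in unrestricted dimension. Suppose that the sum is $G$-Lipschitz, that a minimizer lies within distance $R$ of the starting point, and that $\kappa=GR/\varepsilon$ exceeds an absolute constant. Then the worst-case cost of accuracy $\varepsilon$ is
$$\Theta\left(m\min\{\kappa\log m,\ \kappa^2\}\right)$$
steps, subgradient evaluations included. The known estimates for proximal splitting have $\sqrt m$ in place of $\log m$. The new upper bound comes from a cyclic version of the non-Euclidean Proximal Alternating Predictor Corrector algorithm. The lower bound allows both the order of the blocks and the proximal distances to be chosen adaptively. With random shuffles and restarts, the same algorithm solves ridge-regularized multinomial logistic regression by explicit steps, whose number is within a logarithmic factor of the bound for accelerated methods with independent sampling.

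**2020 Mathematics Subject Classification:** 90C25, 90C60, 65K05.

**Keywords:** saddle-point problem, proximal splitting, proximal distance, cyclic method, oracle complexity, Hilbert transform.

## 1 Introduction

This paper concerns block convex-concave problems

$$\text{(SM)}\qquad \min_{u\in\mathbb U}\ \max_{v_1,\dots,v_m}\Big\{K(u,v):=f(u)+\sum_{i=1}^m\langle u,A_iv_i\rangle-\sum_{i=1}^m g_i(v_i)\Big\},$$

with a smooth function $f$ (the assumptions are listed in Section 2). Eliminating $v$ leaves the minimization of $f+F$, where $F=\sum_i\phi_i$ and $\phi_i=g_i^*\circ A_i^T$. The Proximal Alternating Predictor Corrector (PAPC) algorithm [7] and its non-Euclidean version NEPAPC, due to Cohen, Sabach and Teboulle [6], treat each block by a separate proximal step and need $O(1/\varepsilon)$ iterations. It is observed in [6] that a step size common to all blocks may have to be small, and a weight for each block is introduced there as a remedy. This raises a basic question: *how much does the decomposition into $m$ blocks cost, when the weights, the distances and the order of the steps are chosen as well as possible?*

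To fix ideas, let $f=0$ and $A_i=I$. Let $F$ be $G$-Lipschitz, with a minimizer within distance $R$ of the starting point, and put $\kappa=GR/\varepsilon$. The constant $G$ belongs to the objective and does not change when the objective is split more finely. The following bounds on the number of block steps are known.

(i) The subgradient method needs $O(m\kappa^2)$ steps [11].

(ii) PAPC with the best weights, and accelerated methods applied to Moreau envelopes, need $O(mR\sum_iG_i/\varepsilon)$ steps, where $G_i$ is the diameter of the set of subgradients of $\phi_i$. One has $\sum_iG_i\le2\sqrt m\,G$, with equality for the $l_1$-norm split into coordinates. The resulting estimate is $O(m^{3/2}\kappa)$.

(iii) Woodworth and Srebro [16] proved that smoothing is optimal among deterministic methods when complexity is measured by a common bound on the individual Lipschitz constants. In terms of $G$, their lower bound reads $\Omega(m\kappa)$.

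The distinction between individual and global constants was stressed by Scaman et al. [13] in their study of communication rounds. They note that Moreau smoothing leads to the individual constants, and they obtain the global one at the price of a factor depending on the dimension.

We close the gap between (i)–(ii) and (iii) by improving both sides. Put $\ell=\lceil\log_2m\rceil$.

- In Sections 3 and 4 we develop a cyclic version of NEPAPC, in which the distance of each block is normalized by the data of that block alone. For $f=0$ and classical proximal steps, its error after $N$ passes through the blocks is at most $2\ell GR/N$. Theorem 4.1 covers smooth $f$, linear maps and non-Euclidean distances, with additional terms for the smoothness of $f$ and the size of the distances. For $f=0$ and classical steps, Theorem 4.2 needs $F$ to be Lipschitz only on a ball.
- In Section 5 we prove that the logarithm is necessary for every deterministic black-box method, in dimension $O(mN)$. The best worst-case error after $mN$ steps is therefore of order $GR\min\{(\log m)/N,\,1/\sqrt N\}$.
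- In Section 6 we add shuffles and restarts and obtain a linear rate under strong convexity assumptions. We apply it to the logistic regression model of [6] with a ridge regularizer.

Several ingredients come from earlier work. The predictor-corrector inequality for one block is that of [6, 7], with the proximal distances of Auslender and Teboulle [3]. Coupling successive resolvents through the triangular part of a graph Laplacian is the principle of the splittings in [4, 5, 15]. In its simplest case, our algorithm belongs to that family, with the Peaceman–Rachford relaxation. Our contribution on this side is a multiscale choice of the graph and weights, together with the estimate it yields. The dyadic argument is in the spirit of the Rademacher–Menshov inequality.

The logarithmic growth of triangular truncation, exhibited by the Hilbert matrix, is classical [9]. Triangular truncation is also known to enter the analysis of particular cyclic methods [12, 14]. Our lower bound combines this phenomenon with the resisting-oracle technique of [2, 11, 16].

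**Notations.** All spaces are Euclidean, $[m]=\{1,\dots,m\}$, and $\psi^*$ is the conjugate of $\psi$. For $z\in\mathbb U^m$ we write $\|z\|^2=\sum_i\|z_i\|^2$, and $m\times m$ matrices act on $\mathbb U^m$ blockwise. The indicator of a condition is $\mathbb 1[\cdot]$.

## 2 The Block Saddle-Point Model and Preliminaries

In (SM), $m\ge2$, the function $f:\mathbb U\to\mathbb R$ is convex with an $L$-Lipschitz gradient, each $g_i:\mathbb V_i\to(-\infty,\infty]$ is proper, lsc and convex, and each $A_i:\mathbb V_i\to\mathbb U$ is linear. We put
$$\mathcal Av=\sum_iA_iv_i,\qquad g(v)=\sum_ig_i(v_i),\qquad \Phi(u)=\sup_vK(u,v)=f(u)+F(u).$$
For $w'=(u',v')$ and $w=(u,v)$ in $\mathbb U\times\operatorname{dom}g$, let
$$\Lambda(w',w):=K(u',v)-K(u,v').$$
This function is convex in $w'$, and it is nonnegative when $w$ is a saddle-point.

### 2.1 Proximal Distances

**Assumption A.** For each $i$ there are a nonempty set $Y_i\subseteq\operatorname{dom}g_i$ and functions $\mathcal D_i:\mathbb V_i\times Y_i\to(-\infty,\infty]$ and $\mathcal R_i:\operatorname{dom}g_i\times Y_i\to\mathbb R$ with the following properties.

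(i) For $y\in Y_i$, the function $\mathcal D_i(\cdot,y)$ is convex, and it is differentiable at the points of $Y_i$. For all $p\in\mathbb U$ and $\tau>0$, the minimizers of $g_i-\langle A_i^Tp,\cdot\rangle+\tau\mathcal D_i(\cdot,y)$ form a nonempty subset of $Y_i$.

(ii) For all $x\in\operatorname{dom}g_i$ and $y,z\in Y_i$,
$$\hat{\mathcal R}_i(x,y):=\mathcal R_i(x,y)-\tfrac12\|A_i(x-y)\|^2\ge0,$$
$$\langle\nabla_1\mathcal D_i(z,y),x-z\rangle\le\mathcal R_i(x,y)-\mathcal R_i(x,z)-\tfrac12\|A_i(z-y)\|^2.\tag{2.1}$$

The block distances of [6] satisfy Assumption A after multiplication by any positive number that is at least $\|A_i\|^2$. No norm of the full map $\mathcal A$ is involved. We write $\mathcal R(v,v')=\sum_i\mathcal R_i(v_i,v_i')$, and similarly $\hat{\mathcal R}$.

By the *Moreau case* we mean
$$\mathbb V_i=\mathbb U,\qquad A_i=I,\qquad Y_i=\operatorname{dom}g_i,\qquad \mathcal D_i(x,y)=\mathcal R_i(x,y)=\tfrac12\|x-y\|^2.$$
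In this case $g_i=\phi_i^*$ and $\hat{\mathcal R}=0$.

Throughout, $\nu\ge0$ denotes a number such that, for all $i$,
$$g_i(x)\ge g_i(z)+\langle\xi,x-z\rangle+\nu\mathcal R_i(x,z),\qquad\forall\,x\in\operatorname{dom}g_i,\ z\in Y_i,\ \xi\in\partial g_i(z).\tag{2.2}$$
The value $\nu=0$ is always valid. A positive value is needed only in Section 6.

### 2.2 What the Sum Says About Its Terms

For $z\in\mathbb U^m$ define
$$\|z\|_\pm:=\max_{\epsilon\in\{-1,1\}^m}\Big\|\sum_i\epsilon_iz_i\Big\|.$$
Let $\mathcal P$ be a partition of $[m]$. Averaging $\|\sum_i\epsilon_iz_i\|^2$ over the sign vectors that are constant on its cells gives
$$\sum_{I\in\mathcal P}\Big\|\sum_{i\in I}z_i\Big\|^2\le\|z\|_\pm^2.\tag{2.3}$$
Given $v^0\in\operatorname{dom}g$, we set $z(v):=(A_i(v_i-v_i^0))_{i\in[m]}$.

**Lemma 2.1.**

*(i) If $F$ is $G$-Lipschitz on $\mathbb U$, then $\|z(v)\|_\pm\le2G$ for all $v,v^0\in\operatorname{dom}g$. In particular, the diameters $G_i$ of the sets $A_i(\operatorname{dom}g_i)$ satisfy $\sum_iG_i^2\le4G^2$.*

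*(ii) In the Moreau case, let all $\phi_i$ be finite, let $F$ be $G$-Lipschitz on $\{\|u\|\le4R\}$, and let $v_i^0\in\partial\phi_i(0)$. If $\|y\|\le3R$ and $v_i\in\partial\phi_i(y)$ for all $i$, then $\|z(v)\|_\pm\le16G$.*

*Proof.* (i) For $v\in\operatorname{dom}g$, the affine function $\langle\cdot,\mathcal Av\rangle-g(v)$ minorizes $F$, so $\|\mathcal Av\|\le G$. Since $\operatorname{dom}g$ is a product, every signed sum of the entries of $z(v)$ equals $\mathcal Av'-\mathcal Av''$ for some $v',v''\in\operatorname{dom}g$. The last claim follows from (2.3) with singleton cells.

(ii) The functions $\psi_i=\phi_i-\phi_i(0)-\langle v_i^0,\cdot\rangle$ are convex and nonnegative. Since $\|\sum_iv_i^0\|\le G$, their sum is at most $8GR$ on the ball of radius $4R$. For $I\subseteq[m]$ and a unit vector $e$,
$$R\Big\langle\sum_{i\in I}(v_i-v_i^0),e\Big\rangle\le\sum_{i\in I}\big(\psi_i(y+Re)-\psi_i(y)\big)\le8GR.$$
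Every signed sum is the difference of two such partial sums. □

## 3 A Multiscale Coupling of the Blocks

In the description and analysis of the algorithm we assume $m=2^\ell$. For general $m$ we append blocks with $\mathbb V_i=\{0\}$. These do not change the problem and require no proximal computation.

Let $S$ be the cyclic shift, $(Ss)_i=s_{i+1}$, with indices taken modulo $m$. Given $\rho>0$, put $E_j=I-S^{2^j}$ and
$$W=\rho\sum_{j=0}^{\ell-1}2^{-j}E_j^TE_j,\qquad\text{that is,}\qquad (Ws)_i=\rho\sum_{j=0}^{\ell-1}2^{-j}\big(2s_i-s_{i-2^j}-s_{i+2^j}\big).$$
We write $\|s\|_W^2=\langle Ws,s\rangle$. The diagonal entries of $W$ equal $2\eta$, where
$$\eta=\rho\sum_{j=0}^{\ell-1}2^{-j}\ge\rho.$$
Let $B$ be the lower triangular matrix with $B+B^T=W$.

We also need the moving averages $P_j=2^{-j}\sum_{r=0}^{2^j-1}S^{-r}$, for $0\le j\le\ell$. The matrix $\Pi=I-P_\ell$ is the orthogonal projection that subtracts the mean. Define
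$$\mathcal N(z)^2:=\frac1\ell\sum_{j=0}^{\ell-1}2^j\|P_j\Pi z\|^2.$$
The weights $2^{-j}$ in $W$ make every scale contribute the same amount to the following bounds.

**Proposition 3.1** (Coupling estimates)**.** *Let $s,z\in\mathbb U^m$, $e\in\mathbb U$ and $\mathbf e=(e,\dots,e)$. Then:*

*(i) $|\langle B\mathbf e,s\rangle|\le\sqrt{\rho\ell}\,\|e\|\,\|s\|_W$;*

*(ii) $|\langle\Pi z,s\rangle|\le\frac12\sqrt{\ell/\rho}\;\mathcal N(z)\,\|s\|_W$;*

*(iii) $\mathcal N(z)\le\|z\|_\pm$;*

*(iv) if the entries of $z$ are permuted uniformly at random, then $\mathbb E\,\mathcal N(z)^2\le\|z\|^2$.*

*Proof.* (i) Fix $j<\ell$ and put $d=2^j\le m/2$. Let $B_j$ be lower triangular with $B_j+B_j^T=E_j^TE_j$. The sum of its $i$th row is $1-\mathbb 1[i>d]-\mathbb 1[i>m-d]$. This equals $1$ on the first $d$ rows, $-1$ on the last $d$ rows, and $0$ elsewhere. Hence
$$|\langle B_j\mathbf e,s\rangle|=\Big|\sum_{i=m-d+1}^m\langle e,s_{i+d}-s_i\rangle\Big|\le2^{j/2}\|e\|\,\|E_js\|.$$
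Multiply by $\rho2^{-j}$, sum over $j$, and apply the Cauchy–Schwarz inequality.

(ii) From $P_{j+1}=\frac12(I+S^{-2^j})P_j$ we get $P_j-P_{j+1}=\frac12E_j^TP_j$. Summing over $j$ and using $\Pi^2=\Pi$,
$$\langle\Pi z,s\rangle=\frac12\sum_{j=0}^{\ell-1}\big\langle2^{j/2}P_j\Pi z,\ 2^{-j/2}E_js\big\rangle.$$
The Cauchy–Schwarz inequality gives the claim.

(iii) Since $\Pi$ commutes with $P_j$, we have $\|P_j\Pi z\|\le\|P_jz\|$. The $m$ cyclic intervals of length $2^j$ form $2^j$ partitions of $[m]$. By (2.3), $\|P_jz\|^2\le4^{-j}\,2^j\|z\|_\pm^2$.

(iv) The entries of $\Pi z$ sum to zero. After a random permutation, two distinct entries therefore have a nonpositive expected inner product. So each entry of $P_j\Pi z$ has second moment at most $2^{-j}\|\Pi z\|^2/m$, and $\mathbb E\|P_j\Pi z\|^2\le2^{-j}\|z\|^2$. □

## 4 Cyclic Non-Euclidean Proximal Alternating Predictor Corrector

Each block now receives its own predictor and corrector. The blocks interact through running sums of the correctors, stored in an array $s$ that is updated in place.

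---

**Algorithm 1** Cyclic NEPAPC

**Initialization.** Choose $\rho>0$, $\beta\ge L$, $u^0\in\mathbb U$ and $v_i^0\in Y_i$. Set $\tau=(\eta+\beta/m)^{-1}$ and $s=0\in\mathbb U^m$.

**General step** (pass $k=1,2,\dots$)**.** Compute
$$r^k=\eta u^0+\tfrac1m\big(\beta u^{k-1}-\nabla f(u^{k-1})-\mathcal Av^0\big).$$
For $i=1,\dots,m$, in this order, compute $c_i^k=\tau\big(r^k+A_iv_i^0-(Ws)_i\big)$ and
$$p_i^k=c_i^k-\tau A_iv_i^{k-1},\tag{4.1}$$
$$v_i^k\in\operatorname{argmin}_{v_i}\big\{g_i(v_i)-\langle A_i^Tp_i^k,v_i\rangle+\tau\mathcal D_i(v_i,v_i^{k-1})\big\},\tag{4.2}$$
$$x_i^k=c_i^k-\tau A_iv_i^k,\qquad s_i\leftarrow s_i+x_i^k-u^0.\tag{4.3}$$
At the end of the pass, set $u^k=\frac1m\sum_ix_i^k$.

---

By Assumption A the iterates are well defined and $v_i^k\in Y_i$. A pass uses one gradient of $f$ and one proximal step per block. The coupling costs $O(\ell)$ vector operations per block and the storage of $m$ vectors of $\mathbb U$. In the Moreau case, (4.1)–(4.3) give $x_i^k=\operatorname{prox}_{\tau\phi_i}(c_i^k)$.

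### 4.1 Convergence Analysis

All our upper bounds for Algorithm 1 rest on one inequality. We write $w^k=(u^k,v^k)$ and $\bar w^N=(\bar u^N,\bar v^N)=\frac1N\sum_{k=1}^Nw^k$.

**Lemma 4.1.** *Under Assumption A, for all $w=(u,v)\in\mathbb U\times\operatorname{dom}g$ and $N\ge1$,*
$$\begin{aligned}&\sum_{k=1}^N\big(\Lambda(w^k,w)+\nu\mathcal R(v,v^k)\big)+\frac\beta2\|u-u^N\|^2\\&\qquad\le\Big(\frac\beta2+\rho\ell\Big)\|u-u^0\|^2+\frac1\rho\Big(\frac\ell4\,\mathcal N(z(v))^2+\hat{\mathcal R}(v,v^0)\Big).\end{aligned}\tag{4.4}$$

*Proof.* *Step 1: one block.* The optimality condition of (4.2) is
$$A_i^Tp_i^k-\tau\nabla_1\mathcal D_i(v_i^k,v_i^{k-1})\in\partial g_i(v_i^k).$$
Put $\delta=A_i(v_i^k-v_i^{k-1})$. By (2.2) and (2.1),
$$g_i(v_i^k)-g_i(v_i)+\nu\mathcal R_i(v_i,v_i^k)\le\langle p_i^k,A_i(v_i^k-v_i)\rangle+\tau\Big(\mathcal R_i(v_i,v_i^{k-1})-\mathcal R_i(v_i,v_i^k)-\tfrac12\|\delta\|^2\Big).$$
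We have $p_i^k=x_i^k+\tau\delta$ and
$$2\langle\delta,A_i(v_i^k-v_i)\rangle=\|\delta\|^2+\|A_i(v_i^k-v_i)\|^2-\|A_i(v_i^{k-1}-v_i)\|^2.$$
So the right-hand side equals
$$\langle x_i^k,A_i(v_i^k-v_i)\rangle+\tau\big(\hat{\mathcal R}_i(v_i,v_i^{k-1})-\hat{\mathcal R}_i(v_i,v_i^k)\big).$$
Summing over $i$ and using the definition of $\Lambda$, we obtain
$$\begin{aligned}\Lambda(w^k,w)+\nu\mathcal R(v,v^k)\le{}&f(u^k)-f(u)+\sum_i\langle x_i^k-u,A_iv_i^k\rangle-\sum_i\langle x_i^k-u^k,A_iv_i\rangle\\&+\tau\big(\hat{\mathcal R}(v,v^{k-1})-\hat{\mathcal R}(v,v^k)\big).\end{aligned}\tag{4.5}$$

*Step 2: one pass.* Let $s^k$ be the array after pass $k$, with $s^0=0$, and put $q^k=Bs^k+B^Ts^{k-1}$. When block $i$ is treated, the array $s$ agrees with $s^k$ before position $i$ and with $s^{k-1}$ from position $i$ on. Hence $q_i^k=(Ws)_i+\eta(x_i^k-u^0)$, and (4.3) becomes
$$A_iv_i^k=A_iv_i^0-\frac1m\big(\mathcal Av^0+\nabla f(u^{k-1})\big)-\frac\beta m(x_i^k-u^{k-1})-q_i^k.$$
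Write $\mathbf u=(u,\dots,u)$. Since $u^k$ is the mean of the $x_i^k$,
$$\begin{aligned}\sum_i\langle x_i^k-u,A_iv_i^k\rangle={}&\sum_i\langle x_i^k-u^k,A_iv_i^0\rangle-\big\langle\nabla f(u^{k-1})+\beta(u^k-u^{k-1}),\,u^k-u\big\rangle\\&-\frac\beta m\|\Pi x^k\|^2-\langle q^k,x^k-\mathbf u\rangle.\end{aligned}$$
Convexity and smoothness of $f$, together with $\beta\ge L$, give
$$f(u^k)-f(u)-\big\langle\nabla f(u^{k-1})+\beta(u^k-u^{k-1}),u^k-u\big\rangle\le\frac\beta2\big(\|u-u^{k-1}\|^2-\|u-u^k\|^2\big).$$
Set $\Gamma_k=\frac\beta2\|u-u^k\|^2+\tau\hat{\mathcal R}(v,v^k)$. Substituting the last two relations into (4.5) yields
$$\Lambda(w^k,w)+\nu\mathcal R(v,v^k)\le\Gamma_{k-1}-\Gamma_k-\langle\Pi z(v),x^k\rangle-\langle q^k,x^k-\mathbf u\rangle.\tag{4.6}$$

*Step 3: summation.* Put $e=u-u^0$ and $d^k=s^k-s^{k-1}$, so that $x^k-\mathbf u=d^k-\mathbf e$ and $q^k=Bd^k+Ws^{k-1}$. From $B+B^T=W$ and $W\mathbf e=0$ we get
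$$\langle q^k,d^k\rangle=\tfrac12\|s^k\|_W^2-\tfrac12\|s^{k-1}\|_W^2,\qquad\langle q^k,\mathbf e\rangle=-\langle B\mathbf e,d^k\rangle.$$
Also $\langle\Pi z(v),x^k\rangle=\langle\Pi z(v),d^k\rangle$. Summed over $k$, the last two terms of (4.6) therefore equal
$$-\tfrac12\|s^N\|_W^2-\langle B\mathbf e+\Pi z(v),s^N\rangle.$$
By Proposition 3.1(i)–(ii) and the inequality $-\frac12t^2+(a+b)t\le a^2+b^2$, this is at most
$$\rho\ell\|e\|^2+\frac{\ell}{4\rho}\mathcal N(z(v))^2.$$
Since $\hat{\mathcal R}\ge0$ and $\tau\le1/\rho$, inequality (4.4) follows. □

**Theorem 4.1** (Rate of the ergodic sequence)**.** *Suppose that Assumption A holds, that $F$ is $G$-Lipschitz on $\mathbb U$ with $G>0$, and that*
$$\Omega_0:=\sup_{v\in\operatorname{dom}g}\hat{\mathcal R}(v,v^0)<\infty.$$
*Given $R>0$, run Algorithm 1 with $\beta=L$ and $\rho=R^{-1}\sqrt{G^2+\Omega_0/\ell}$. Then, for all $N\ge1$ and all $u$ with $\|u-u^0\|\le R$,*
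$$\Phi(\bar u^N)-\Phi(u)\le\sup_{v\in\operatorname{dom}g}\Lambda\big(\bar w^N,(u,v)\big)\le\frac{LR^2}{2N}+\frac{2R\sqrt{\ell^2G^2+\ell\,\Omega_0}}N.$$
*In the Moreau case, the last term equals $2\ell GR/N$.*

*Proof.* The first inequality holds because $K(u,\bar v^N)\le\Phi(u)$. By Proposition 3.1(iii) and Lemma 2.1(i), $\mathcal N(z(v))\le2G$. Jensen's inequality and (4.4) give
$$N\Lambda(\bar w^N,w)\le\tfrac12LR^2+\rho\ell R^2+(\ell G^2+\Omega_0)/\rho.$$
It remains to insert the value of $\rho$. □

For example, let each $\phi_i$ be a maximum of $q$ affine functions, so that $g_i$ is linear on the unit simplex, and assume $G_i>0$. By Pinsker's inequality, Assumption A holds with $\mathcal D_i=\mathcal R_i$ equal to $G_i^2/4$ times the Kullback–Leibler distance. The steps (4.2) are then explicit. For uniform $v_i^0$, Lemma 2.1(i) gives $\Omega_0\le G^2\log q$, whatever the number of blocks.

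In the Moreau case, Lipschitz continuity of the sum on a ball is enough.

**Theorem 4.2** (Locally Lipschitz sums)**.** *Let $\phi_1,\dots,\phi_m:\mathbb U\to\mathbb R$ be convex and let $G,R>0$. Suppose that $F$ is $G$-Lipschitz on $\{\|u\|\le4R\}$ and has a minimizer $u^*$ with $\|u^*\|\le R$. Run Algorithm 1 in the Moreau case with $f=0$, $u^0=0$, $v_i^0\in\partial\phi_i(0)$, $\rho=8G/R$ and $\beta=12\ell G/R$. Then*
$$F(\bar u^N)-F(u^*)\le\frac{22\,\ell\,GR}{N},\qquad\forall\,N\ge1.$$

*Proof.* Take $u=u^*$ and $v_i\in\partial\phi_i(y)$, where $\|y\|\le3R$. By Lemma 2.1(ii) and Proposition 3.1(iii), the right-hand side of (4.4) is at most $(6+8+8)\ell GR$.

First let $y=u^*$ and choose the subgradients so that $\sum_iv_i=0$. Then $(u^*,v)$ is a saddle-point, and (4.4) gives $\|u^k-u^*\|^2\le\frac{22}6R^2<4R^2$ for every $k$. Thus $\|\bar u^N\|\le3R$.

We may therefore let $y=\bar u^N$. Then $K(\bar u^N,v)=F(\bar u^N)$ and $K(u^*,\bar v^N)\le F(u^*)$, so (4.4) and Jensen's inequality give the claim. □

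## 5 A Matching Lower Bound

We consider the minimization of $F=\sum_{i=1}^m\phi_i$, where $m\ge2$ is arbitrary and the finite convex functions $\phi_i$ are accessible only through the following oracle.

**Definition 5.1** (Deterministic proximal method)**.** A *call* consists of an index $i$ and a proper, lsc and convex function $h$ on $\mathbb U$. We require that $\operatorname{int}\operatorname{dom}h$ contain either the origin or a vector $v$ returned earlier for the same index. An *answer* is any triple $(x,v,\phi_i(x))$ with
$$v\in\partial\phi_i(x),\qquad -x\in\partial h(v).$$
A *deterministic proximal method* chooses each call, and its output $\hat u$, as an arbitrary function of $m$, $G$, $R$, the dimension and the earlier answers.

The returned vector $v$ minimizes $\phi_i^*+h$. Particular choices of $h$ give the usual operations:

- $h=-\langle x,\cdot\rangle$ gives a value and a subgradient at $x$;
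- $h=\frac\tau2\|\cdot\|^2-\langle c,\cdot\rangle$ gives $x=\operatorname{prox}_{\tau\phi_i}(c)$;
- $h=\tau\mathcal D(\cdot,y)-\langle p,\cdot\rangle$ gives a non-Euclidean dual step;
- $h=\psi^*(-\,\cdot)$ gives a non-Euclidean primal step $x\in\operatorname{argmin}(\phi_i+\psi)$.

No linear span condition is imposed on the method.

### 5.1 Logarithmic Peaks

The hard functions are built from profiles that reach height about $\log m$ whenever their block is called. The point is that any sum of these profiles has small increments.

Put $M=m-1$. For integers $j\ge0$ define
$$\chi(j)=\sum_{n=j+1}^M\frac1n,\qquad H=\chi(0)\ge\log m.$$
For $Q\subseteq[M]$ and $r\in\mathbb Z$, let
$$\Psi_Q(r)=\max_{t\in Q}\chi(|r-t|),\qquad c_Q(r)=\Psi_Q(r)-\Psi_Q(r-1),$$
with $\Psi_\emptyset=0$. The sequence $c_Q$ has sum zero and is supported in $J=\{1-M,\dots,2M\}$, a set of $3M$ integers.

We use the classical fact that the two maximal operators
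$$\mathcal H^*\xi(a)=\sup_{n\ge1}\Big|\sum_{|j|\ge n}\frac{\xi(a+j)}j\Big|,\qquad\mathcal M\xi(a)=\sup_{n\ge0}\frac1{2n+1}\sum_{|j|\le n}|\xi(a+j)|$$
are bounded on $l_2(\mathbb Z)$; see, e.g., [8]. It also follows from the continuous versions applied to step functions.

**Lemma 5.1.** *There is an absolute constant $C_0$ such that $\|\sum_ic_{Q_i}\|\le C_0\sqrt M$ for every family of pairwise disjoint sets $Q_i\subseteq[M]$.*

*Proof.* For $a\le b$ in $[M]$, let
$$\chi_{a,b}(r)=\min\{\chi(|r-a|),\chi(|r-b|)\}=\chi(\max\{b-r,\,r-a\}).$$
If $Q=\{t_1<\dots<t_p\}$, the numbers $\chi(|r-t_k|)$ are first nondecreasing and then nonincreasing in $k$. Their maximum is their sum minus the sum of the minima of consecutive pairs. Hence
$$\Psi_Q=\sum_{k\le p}\chi_{t_k,t_k}-\sum_{k<p}\chi_{t_k,t_{k+1}}.$$
By disjointness, $\sum_i\Psi_{Q_i}$ is the difference of two sums of the form $\sum_{a\in X}\chi_{a,b(a)}$ with $X\subseteq[M]$. It suffices to bound the increments of one such sum.

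Fix $a\le b$, and put $n=b-a+1$ and $\delta(j)=\chi_{a,b}(a+j)-\chi_{a,b}(a+j-1)$. Then
$$\delta(j)=-\frac{\mathbb 1[j\le M]}j\quad(j\ge n),\qquad\delta(j)=\frac{\mathbb 1[n+|j|\le M]}{n+|j|}\quad(j\le0).$$
Moreover $|\delta(j)|\le2/n$ for all $j$, because the two arguments of $\chi$ differ by at most one and both are at least $(n-1)/2$.

Compare $\delta(j)$ with the truncated Hilbert kernel $-\mathbb 1[n\le|j|\le M]/j$. Their difference:

- vanishes for $j\ge n$ and for $j<-M$;
- is at most $2/n$ in absolute value for $|j|<n$;
- is at most $n/j^2$ in absolute value for $j\le-n$ with $n+|j|\le M$;
- is at most $1/|j|\le2/M$ in absolute value for the remaining $j$, since then $2|j|\ge n+|j|>M$.

So the difference is dominated by
$$\frac{2n}{\max\{n,|j|\}^2}+\frac2M\,\mathbb 1[|j|\le M].$$
This majorant is even, is nonincreasing in $|j|$, and has sum at most $16$. It is therefore a nonnegative combination of centered averaging kernels with total weight at most $16$. Consequently, for $\xi\in l_2(\mathbb Z)$,
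$$\Big|\sum_j\delta(j)\xi(a+j)\Big|\le2\mathcal H^*\xi(a)+16\mathcal M\xi(a).$$
The right-hand side does not depend on $b$. By the Cauchy–Schwarz inequality and the boundedness of the two operators, its sum over $a\in X$ is at most an absolute constant times $\sqrt M\|\xi\|$. Taking the supremum over $\|\xi\|\le1$ completes the proof. □

For $t\in Q$, let $b_{Q,t}(r)=c_Q(r)\,\mathbb 1[r\le t]$. We have $\Psi_Q(r)=\Psi_{Q\cap[t]}(r)$ for $r\le t$, and $\Psi_{Q\cap[t]}(r)=\chi(r-t)$ for $r\ge t$. Therefore
$$b_{Q,t}=c_{Q\cap[t]}+\alpha(\cdot-t),\qquad\text{where }\ \alpha(j)=\frac1j\ \text{ for }j\in[M]\ \text{ and }\ \alpha(j)=0\ \text{ otherwise}.\tag{5.1}$$
Thus $b_{Q,t}$ has sum $H$ and depends only on $Q\cap[t]$. The second property is what allows us to handle adaptive orders.

### 5.2 The Complexity of Proximal Splitting

**Theorem 5.1** (Lower bound)**.** *There is an absolute constant $c>0$ with the following property. Let $m\ge2$, $N\ge1$ and $G,R>0$, and consider a deterministic proximal method making at most $mN$ calls. Then there are convex piecewise linear functions $\phi_1,\dots,\phi_m$, on a space of dimension $O(mN)$, and valid answers to the calls, such that $F$ is $G$-Lipschitz on the whole space, has a minimizer of norm $R$, and*
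$$F(\hat u)-\min F\ge c\,GR\min\Big\{\frac{\log m}N,\ \frac1{\sqrt N}\Big\}.$$

*Proof.* *Step 1: the functions.* Let $T=2N$, so that $MT\ge mN$. By adding calls whose answers are ignored, we may assume that there are exactly $MT$ calls. Divide them into $T$ stages of $M$ calls. Let $Q_i^e\subseteq[M]$ be the set of positions in stage $e$ at which block $i$ is called.

Since $M<m$, some block is not called in stage $e$. Let $i(e)$ be the first such block, and put
$$c_i^e=c_{Q_i^e}\quad(i\ne i(e)),\qquad c_{i(e)}^e=-\sum_{i\ne i(e)}c_i^e.$$
Each $c_i^e$ has sum zero. Moreover,
$$\sum_{i=1}^mc_i^e=0,\qquad\Big\|\sum_{i\in I}c_i^e\Big\|\le C_0\sqrt M\quad\text{for all }I\subseteq[m].\tag{5.2}$$
The inequality is Lemma 5.1, applied to the complement of $I$ when $i(e)\in I$.

Let $D=3M(T+1)$ and $\dim\mathbb U=D+MT+1$. In Step 2 we choose orthonormal vectors $\zeta_{e,r}$, for $e\in[T+1]$ and $r\in J$. Write $Z_e\xi=\sum_{r\in J}\xi(r)\zeta_{e,r}$. If call $t$ of stage $e$ concerns block $i$, we give that block the *slope*
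$$y_{e,t}=\sum_{e'<e}Z_{e'}c_i^{e'}+Z_eb_{Q_i^e,t}.$$
In addition, each block $i$ receives one final slope, which we assign to stage $T+1$:
$$y_i^\infty=\sum_{e\le T}Z_ec_i^e+\frac H{3M}\sum_{r\in J}\zeta_{T+1,r}.$$
The coefficients of every slope sum to $H$. Put $\gamma=RH/\sqrt D$ and $G_0=2C_0\sqrt{MT}+H\sqrt m$, and define
$$\phi_i(u)=\frac G{G_0}\max\Big\{-\gamma,\ \max_{y\text{ a slope of block }i}\langle y,u\rangle\Big\}.\tag{5.3}$$

*Step 2: the answers.* Order the pairs $(e,r)$ lexicographically. Suppose that call $t$ of stage $e$ is $(i,h)$. Choose all the vectors $\zeta_{e',r}$ with $(e',r)\le(e,t)$ that have not yet been chosen. Take them orthonormal, and orthogonal to the earlier ones and to all points $x$ returned so far. By (5.1), the slope $y_{e,t}$ is now determined.

Let $\tilde\phi_i$ be given by (5.3) with only the slopes created so far. The domain of $\tilde\phi_i^*$ is a polytope containing $0$ and all vectors $v$ returned earlier for block $i$. It therefore meets $\operatorname{int}\operatorname{dom}h$. So $\tilde\phi_i^*+h$ has a minimizer $v$, and the sum rule provides $x$ with $v\in\partial\tilde\phi_i(x)$ and $-x\in\partial h(v)$. We answer $(x,v,\tilde\phi_i(x))$.

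Once the method has produced $\hat u$, choose the remaining vectors $\zeta_{e,r}$ in the same way, and also orthogonal to $\hat u$. The dimension suffices for all these choices.

We check that the above answer is valid for the final function $\phi_i$. Block $i$ is called in stage $e$, so $i\ne i(e)$. Every later slope $y$ of this block thus has the same coefficients as $y_{e,t}$ at all positions $(e',r)\le(e,t)$. The vectors at the other positions were chosen after $x$ was returned, and are orthogonal to it. Hence $\langle y,x\rangle=\langle y_{e,t},x\rangle$ and $\phi_i(x)=\tilde\phi_i(x)$. Since $\phi_i\ge\tilde\phi_i$, it follows that $v\in\partial\phi_i(x)$.

*Step 3: the Lipschitz constant.* The function $F$ is a maximum of affine functions with gradients $(G/G_0)\sum_iy_i$, where each $y_i$ is zero or a slope of block $i$. Fix such a selection. Let $I_e$ be the set of blocks whose selected slope belongs to stage $e$, and let $I_{>e}=\bigcup_{e'>e}I_{e'}$.

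For $e\le T$ and $i\in I_e$, write $y_i=y_{e,t_i}$. By (5.1), the coefficients of $\sum_iy_i$ in stage $e$ form the sequence
$$\sum_{i\in I_{>e}}c_i^e+\sum_{i\in I_e}c_{Q_i^e\cap[t_i]}+\sum_{i\in I_e}\alpha(\cdot-t_i).$$
The first two sums have norm at most $C_0\sqrt M$ each, by (5.2) and Lemma 5.1. The positions $t_i$ are distinct and $\|\alpha\|_1=H$, so Young's convolution inequality bounds the third sum by $H\sqrt{|I_e|}$.

In stage $T+1$ the norm is $|I_{T+1}|H/\sqrt{3M}\le H\sqrt{|I_{T+1}|}$, because $m\le3M$. Since $\sum_e|I_e|\le m$, Minkowski's inequality gives
$$\Big\|\sum_iy_i\Big\|\le2C_0\sqrt{MT}+H\sqrt m=G_0.$$
Thus $F$ is $G$-Lipschitz.

*Step 4: the error.* The point $u^*=-(R/\sqrt D)\sum_{e,r}\zeta_{e,r}$ has norm $R$, and $\langle y,u^*\rangle=-\gamma$ for every slope $y$. It minimizes every $\phi_i$, so $\min F=-m\gamma G/G_0$.

By (5.2), the vector $\sum_iy_i^\infty$ lies in the span of the $\zeta_{T+1,r}$, which is orthogonal to $\hat u$. Hence
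$$F(\hat u)\ge\frac G{G_0}\Big\langle\sum_iy_i^\infty,\hat u\Big\rangle=0.$$
Using $D\le9mN$ and $G_0\le\sqrt m\,(3C_0\sqrt N+H)$, we conclude that
$$F(\hat u)-\min F\ge\frac{GR\,mH}{G_0\sqrt D}\ge\frac{GR\,H}{3\sqrt N\,(3C_0\sqrt N+H)}.$$
Since $H\ge\log m$, the theorem follows. □

Combining the upper and lower bounds gives the main result.

**Theorem 5.2** (Deterministic complexity)**.** *Let $m\ge2$ and $G,R>0$. Consider, in all finite dimensions, the sums of $m$ finite convex functions that are $G$-Lipschitz and have a minimizer of norm at most $R$. For every $N\ge1$, the best worst-case error of a deterministic proximal method with $mN$ calls lies between two absolute positive multiples of*
$$GR\min\Big\{\frac{\log m}N,\ \frac1{\sqrt N}\Big\}.$$
*Consequently, when $\kappa=GR/\varepsilon$ exceeds an absolute constant, the number of calls needed for accuracy $\varepsilon$ is $\Theta(m\min\{\kappa\log m,\kappa^2\})$. Both statements remain true if the sum is required to be $G$-Lipschitz only on $\{\|u\|\le4R\}$.*

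*Proof.* Theorem 5.1 gives the lower bound for both classes. The subgradient method with projection on the ball of radius $R$ has error at most $GR/\sqrt N$ after $mN$ calls, which also settles the case $N=1$. For $N\ge2$, spend $m$ calls on $v^0$ and make $N-1$ passes of Algorithm 1. By Theorem 4.2 the error is at most $44\ell GR/N$. □

**Remark 5.1.** For globally Lipschitz sums, randomization removes the logarithm. Replace each function $\phi_i-\langle v_i^0,\cdot\rangle$, where $v_i^0\in\partial\phi_i(0)$, by its Moreau envelope with parameter $\varepsilon/(4G^2)$, and add the linear terms back. By Lemma 2.1(i), this changes $F$ by at most $\varepsilon/2$. The new objective is an average of $m$ convex functions whose gradients are Lipschitz with constant $L'=4mG^2/\varepsilon$.

For such an average, with initial gap $\varepsilon_0$, accelerated variance reduction reaches expected error $\varepsilon/2$ after $O(m\log(\varepsilon_0/\varepsilon)+R\sqrt{mL'/\varepsilon})$ gradient evaluations; see [1] and [16, Section 2]. Here this is $O(m\kappa)$ calls. Theorem 5.2 shows that deterministic methods exceed this order by exactly the factor $\min\{\log m,\kappa\}$. Under a common bound on the individual constants, the corresponding factor at high accuracy is $\sqrt m$ [16].

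## 6 Application: Regularized multinomial logistic regression

So far the order of the blocks was arbitrary. If it is shuffled before the run, Proposition 3.1(iv) replaces $\|z\|_\pm$ by $\|z\|$ for any fixed comparison point, and the latter can be smaller by a factor $\sqrt m$. We first derive a linear rate from this observation.

### 6.1 Shuffling and Restarts

**Proposition 6.1.** *Suppose that Assumption A holds, that $f$ is $\mu$-strongly convex with $\mu>0$, that (2.2) holds with $\nu>0$, and that $w^*=(u^*,v^*)$ is a saddle-point. Put*
$$\mathcal E(w)=\frac\mu2\|u-u^*\|^2+\nu\mathcal R(v^*,v),\qquad N=\Big\lceil\frac{2L}\mu+\frac{4\ell}{\sqrt{\mu\nu}}\Big\rceil.$$
*Permute the blocks, including any appended ones, uniformly at random, and draw $k\in[N]$ uniformly and independently. Run $k$ passes of Algorithm 1 in this fixed order, with $\beta=L$ and $\rho=\sqrt{\mu/\nu}$. Then*
$$\mathbb E\,\mathcal E(w^k)\le\tfrac12\mathcal E(w^0).$$
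*After $j$ such runs, each started from the previous output with fresh randomness, the expected value of $\mathcal E$ is at most $2^{-j}\mathcal E(w^0)$.*

*Proof.* The function $K(\cdot,v^*)$ is $\mu$-strongly convex with minimizer $u^*$, and $K(u^*,v^k)\le K(u^*,v^*)$. Hence $\Lambda(w^k,w^*)\ge\frac\mu2\|u^k-u^*\|^2$. The points $w^0$ and $w^*$ do not depend on the permutation, so Proposition 3.1(iv) gives
$$\frac\ell4\,\mathbb E\,\mathcal N(z(v^*))^2+\hat{\mathcal R}(v^*,v^0)\le\ell\Big(\frac12\|z(v^*)\|^2+\hat{\mathcal R}(v^*,v^0)\Big)=\ell\,\mathcal R(v^*,v^0).$$
By (4.4),
$$\sum_{k=1}^N\mathbb E\,\mathcal E(w^k)\le\Big(\frac L2+\rho\ell\Big)\|u^0-u^*\|^2+\frac\ell\rho\mathcal R(v^*,v^0)\le\Big(\frac L\mu+\frac{2\ell}{\sqrt{\mu\nu}}\Big)\mathcal E(w^0).$$
Divide by $N$. The last assertion follows by conditioning on the earlier runs. □

### 6.2 The Problem and Its Min-Max Reformulation

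We take the model of [6, Section 5] without its $l_1$ term. The data are $n\ge2$ feature vectors $a_i\in\mathbb R^d$ with $\|a_i\|\le b$, where $b>0$, and class labels encoded by standard basis vectors $y_i\in\mathbb R^q$. For $\mu>0$, the training problem is
$$\min_{U\in\mathbb R^{d\times q}}\ \frac\mu2\|U\|^2-\frac1n\sum_{i=1}^n\langle a_iy_i^T,U\rangle+\frac1n\sum_{i=1}^n\log\sum_{j=1}^q\exp\big((U^Ta_i)_j\big),$$
with the Frobenius norm on matrices.

Let $f$ be the sum of the first two terms, so that $L=\mu$. As in [6], we express each log-sum-exp term through the entropy. This gives (SM) with
$$A_iv=\frac1na_iv^T,\qquad g_i(v)=\frac1n\sum_{j=1}^qv_j\log v_j\quad\text{on the unit simplex}.$$
A saddle-point is formed by the minimizer $U^*$ and the vectors $v_i^*=\mathcal S((U^*)^Ta_i)$, where $\mathcal S(\xi)=\exp(\xi)/\sum_j\exp(\xi_j)$.

Let $Y_i$ be the relative interior of the simplex, and let $\mathcal D_i=\mathcal R_i$ be $b^2/n^2$ times the Kullback–Leibler distance. Assumption A(ii) follows from the three points identity and Pinsker's inequality, and (2.2) holds with $\nu=n/b^2$. The step (4.2) has a unique solution, which lies in $Y_i$:
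$$v_i^k=\mathcal S\left(\frac{(p_i^k)^Ta_i+\lambda\log v_i^{k-1}}{1+\lambda}\right),\qquad\lambda=\frac{\tau b^2}n.$$
Proposition 6.1 applies with $N=\lceil2+4\ell b/\sqrt{n\mu}\,\rceil$ and gives the following result.

**Corollary 6.1.** *For $0<\varepsilon\le1/2$, the restarted method reduces the expected value of $\mathcal E$, which dominates $\frac\mu2\|U-U^*\|^2$, by the factor $\varepsilon$ within*
$$O\Big(\big(n+\sqrt{nb^2/\mu}\,\log n\big)\log(1/\varepsilon)\Big)$$
*explicit block steps. It visits the samples in complete cyclic passes and shuffles them only $\lceil\log_2(1/\varepsilon)\rceil$ times.*

For comparison, the standard bound for the accelerated full gradient method is $O(n\sqrt{1+b^2/\mu})$ sample evaluations per constant-factor reduction of the error. Accelerated methods that draw an independent sample at every step need $O(n+\sqrt{nb^2/\mu})$ evaluations [1, 10]. The cyclic method attains the latter count up to the factor $\log n$, with the additional vector operations and storage described after Algorithm 1.
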